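# A short proof of the characterisation of the Position attachment centrality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Position attachment centrality is the position value of the attachment game. López, Molina, Saboyá and Tejada (2023) showed that, on finite simple undirected graphs, it is the only centrality measure satisfying Locality, Normalisation, Gain-Loss and Balanced link contributions. Their proof uses the Harsanyi dividends of the link game, an induction on stars, and the characterisation of the position value by Slikker (2005). We prove the same theorem directly from the definitions. The four axioms are checked by writing the centrality of a node as its expected degree in a random spanning forest. Uniqueness follows from a single identity, applied first at the hub of a star and then in an arbitrary connected graph.

## 1 Introduction

A centrality measure assigns to each member of a social network a number expressing its importance. Many such measures are in use, and an axiomatic characterisation explains what is being assumed when one of them is chosen.

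Cooperative games are a natural source of measures that can be characterised. Gómez *et al.* (2003) studied the centralities obtained from the value of Myerson (1977). Skibski *et al.* (2019) characterised one of them, the Attachment centrality, by Locality, Normalisation, Gain-Loss and Fairness. A second approach starts from the position value (Meessen, 1988; Borm *et al.*, 1992), which evaluates the edges and divides the value of each between its ends. López *et al.* (2023) followed this approach. Their Theorem 1 states that replacing Fairness by Balanced link contributions singles out the *Position attachment centrality*. Their work was later published as López *et al.* (2024); the numbering and comparisons given here refer only to the 2023 preprint.

That theorem is obtained from the general theory of the position value. The axioms are verified through five propositions on Position centralities and the balanced link contributions property of Slikker (2005). The propositions depend in turn on the expansion of the position value in Harsanyi dividends, on a lemma showing that disconnected sets of edges have zero dividend, and on the component efficiency proved by Borm *et al.* (1992). Uniqueness takes three steps. An induction computes the centrality of the leaves of a star. Component efficiency is then deduced. Finally Slikker's characterisation is invoked, whose own proof is a second induction with a linear system at each step. Kucharczuk and Skibski (2026) use the same three-step plan for a group version of the Attachment centrality.

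In this paper we give a proof of both parts that quotes no earlier result. It rests on two observations. First, the measure is an average of degree vectors of spanning forests. This makes three axioms immediate, and the fourth follows by exchanging two edges in an order. Second, the centralities of the leaves and the total centrality of a component need not be computed in advance. In an induction on the number of edges, the difference between two solutions is proportional to the degree, so the hub of a star is enough to force it to vanish.

Several ingredients are borrowed, although we prove all that we use. The forest is the one built by the algorithm of Kruskal (1956). The marginal contributions behind Lemma 1, and their use in random orders, appear in Section 5 of López *et al.* (2023), where they serve to study the addition of an edge. Lemma 2 is a case of the balanced contributions property of Myerson (1980), and exchanging two players is a known way of proving that property (see Casajus and Kohl, 2013). The induction on edges with degrees as coefficients comes from Slikker (2005). The comparison with a star through Gain-Loss comes from Skibski *et al.* (2019) and López *et al.* (2023). Our contribution is to combine these ideas so that the dividends, the general propositions and the induction on stars become unnecessary.

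Section 2 fixes the notation. Section 3 describes the random forest and proves the characterisation. Section 4 concludes.

## 2 Preliminaries

### 2.1 Coalitional games

A *coalitional game* $(P,w)$ consists of a finite set $P$ of players and a function $w:2^P\to\mathbb{R}$ with $w(\varnothing)=0$. Order $P$ uniformly at random, and let $\mathrm{Pred}(e)$ be the set of players placed before $e$. The *Shapley value* (Shapley, 1953) of $e$ is its expected marginal contribution,
$$
\phi_e(P,w)=\mathbb{E}\bigl[\,w(\mathrm{Pred}(e)\cup\{e\})-w(\mathrm{Pred}(e))\,\bigr].
$$
This is the usual formula, because $\mathrm{Pred}(e)$ equals a given $L\subseteq P\setminus\{e\}$ with probability $|L|!\,(|P|-|L|-1)!/|P|!$.

### 2.2 Graphs

Every graph $\Gamma=(N,E)$ is finite, simple and undirected, with $n=|N|\ge 1$ nodes. We write $E_i$ for the set of edges containing node $i$, $d_i(\Gamma)=|E_i|$ for its degree, and $\Gamma-e$ for $(N,E\setminus\{e\})$. For $L\subseteq E$, let $c(L)$ be the number of connected components of $(N,L)$, isolated nodes included. The *star* on $N$ with *hub* $h$ has the edges $\{h,j\}$, $j\in N\setminus\{h\}$.

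### 2.3 Position centrality

A *centrality measure* $\sigma$ assigns a vector $\sigma(\Gamma)\in\mathbb{R}^N$ to every graph $\Gamma=(N,E)$. The node set may vary, and invariance under relabelling is not assumed.

Let $(N,v)$ be a game with $v(\{i\})=0$ for all $i$. Its *link game* has the edges as players, and $w^v(L)$ is the sum of $v(C)$ over the components $C$ of $(N,L)$. The *position value* of node $i$ is
$$
\pi_i(N,v,E)=\frac12\sum_{e\in E_i}\phi_e(E,w^v).
$$
The *attachment game* is given by $v_a(S)=2(|S|-1)$ for $S\neq\varnothing$, so its link game is
$$
w^a(L)=2\bigl(n-c(L)\bigr).
$$
The *Position attachment centrality* is $PA(\Gamma)=\pi(N,v_a,E)$.

## 3 The Position attachment centrality

Order the edges of $\Gamma$ uniformly at random. Say that $e$ is *kept* if its ends lie in different components of $(N,\mathrm{Pred}(e))$. The set $F$ of kept edges is Kruskal's spanning forest. Let $p_e(\Gamma)$ be the probability that $e$ is kept, with $p_e(\Gamma)=0$ if $e$ is not an edge of $\Gamma$.

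**Lemma 1.** *For every graph $\Gamma=(N,E)$ and every $i\in N$,*
$$
PA_i(\Gamma)=\sum_{e\in E_i}p_e(\Gamma)=\mathbb{E}\,|F\cap E_i|. \tag{1}
$$
*Moreover, $|F|=n-c(E)$ for every order.*

*Proof.* Add the edges to $(N,\varnothing)$ in the chosen order. A kept edge lowers the number of components by one, and any other edge leaves it unchanged. Hence $|F|=n-c(E)$, and the marginal contribution of $e$ in $w^a$ is $2$ if $e$ is kept and $0$ otherwise. Thus $\phi_e(E,w^a)=2p_e(\Gamma)$. $\square$

**Lemma 2.** *For every graph $\Gamma=(N,E)$ and all $e,f\in E$,*
$$
p_e(\Gamma)-p_e(\Gamma-f)=p_f(\Gamma)-p_f(\Gamma-e).
$$

*Proof.* We may assume $e\neq f$. Deleting $f$ from the random order of $E$ gives a uniform order of $E\setminus\{f\}$. If $e$ is kept in $\Gamma$, it is still kept in $\Gamma-f$. Therefore $p_e(\Gamma-f)-p_e(\Gamma)$ is the probability that $e$ is kept in $\Gamma-f$ but not in $\Gamma$.

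Let $A$ be the set of edges other than $e$ and $f$ that precede the later of the two. The event just described occurs exactly when

- $f$ precedes $e$, and
- $e$ and $f$ join the same two distinct components of $(N,A)$.

Exchanging the positions of $e$ and $f$ is a bijection on orders that leaves $A$ unchanged. It reverses the first condition and preserves the second. So the probability is symmetric in $e$ and $f$. $\square$

**Example 1.** Let $\Gamma$ be the triangle on $\{1,2,3\}$ together with the edge $\{1,4\}$. That edge is always kept, and an edge of the triangle is kept unless it is the last of the three. Hence $PA(\Gamma)=(7/3,\,4/3,\,4/3,\,1)$. For two distinct edges of the triangle, both sides of the identity in Lemma 2 equal $2/3-1$.

### 3.1 The characterisation

The axioms on a centrality measure $\sigma$ are the following.

**Locality Axiom.** If $\Gamma'$ is the connected component of $\Gamma$ containing $i$, regarded as a graph, then $\sigma_i(\Gamma)=\sigma_i(\Gamma')$.

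**Normalisation Axiom.** In a graph with $n$ nodes, every centrality lies in $[0,n-1]$. An isolated node has centrality $0$, and the hub of a star with $n$ nodes has centrality $n-1$.

**Gain-Loss Axiom.** If $\Gamma=(N,E)$ is connected, then $\sum_{i\in N}\sigma_i(\Gamma)$ is unchanged when a new edge is added between two nodes of $N$.

**Balanced link contributions Axiom.** For every $\Gamma=(N,E)$ and all $i,j\in N$,
$$
\sum_{f\in E_j}\bigl(\sigma_i(\Gamma)-\sigma_i(\Gamma-f)\bigr)=\sum_{e\in E_i}\bigl(\sigma_j(\Gamma)-\sigma_j(\Gamma-e)\bigr). \tag{2}
$$

**Theorem 1** (López *et al.*, 2023). *A centrality measure satisfies Locality, Normalisation, Gain-Loss and Balanced link contributions if and only if it equals $PA$.*

*Proof.* We first check the axioms for $PA$, using (1).

- *Locality.* Whether an edge is kept depends only on the order induced on the edges of its component, and that order is uniform.
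- *Normalisation.* We have $0\le PA_i(\Gamma)\le d_i(\Gamma)\le n-1$. An isolated node has degree $0$, and in a star every edge is kept.
- *Gain-Loss.* In every connected graph on $N$, the centralities add up to $2\,\mathbb{E}|F|=2(n-1)$.
- *Balanced link contributions.* The left side of (2) equals
$$
\sum_{e\in E_i}\sum_{f\in E_j}\bigl(p_e(\Gamma)-p_e(\Gamma-f)\bigr),
$$
which is symmetric in $i$ and $j$ by Lemma 2.

For uniqueness, let $\sigma$ satisfy the axioms and put $\delta=\sigma-PA$. Then $\delta$ satisfies Locality, Gain-Loss and (2), since these conditions are linear. By Normalisation, $\delta$ vanishes at the hub of every star, including the one-node star.

We argue by induction. Let $m\ge0$, and suppose that $\delta$ vanishes on all graphs with fewer than $m$ edges. On any graph $H$ with at most $m$ edges, (2) reduces to $d_j(H)\,\delta_i(H)=d_i(H)\,\delta_j(H)$. Summing over $j$ gives
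$$
\delta_i(H)\sum_j d_j(H)=d_i(H)\sum_j\delta_j(H). \tag{3}
$$

Now let $\Gamma=(N,E)$ have at most $m$ edges. By Locality we may assume that it is connected, and we may assume $n\ge2$ because the one-node graph is a star. Every connected graph on $N$ can be made complete by adding edges. By Gain-Loss, $\sum_j\delta_j$ therefore takes the same value $s$ on all connected graphs on $N$.

A star on $N$ has $n-1\le|E|\le m$ edges, so (3) applies to it. At its hub, (3) reads $0=(n-1)s$, whence $s=0$. Applied to $\Gamma$, (3) now gives $2|E|\,\delta_i(\Gamma)=0$ for every $i$. Thus $\delta(\Gamma)=0$, which completes the induction. $\square$

## 4 Some conclusions

The characterisation of the Position attachment centrality needs only a random order of the edges, one exchange of two edges and one induction. The proof also shows how little of Normalisation is required. The bounds $0\le\sigma_i\le n-1$ play no part in uniqueness: two measures that satisfy the other three axioms coincide as soon as they agree at the hubs of all stars with $n\ge1$ nodes.

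López *et al.* (2023) suggest extending their analysis to other Position centralities. For the characterisation, the same argument does this. Let $g$ be a real function on the positive integers with $g(1)=0$, and let $v(S)=g(|S|)$ for $S\ne\varnothing$. Then *the position value of $v$ is the only centrality measure that satisfies Locality, Gain-Loss and Balanced link contributions and gives $g(n)/2$ to the hub of every star with $n\ge1$ nodes.*

Uniqueness has just been noted. Locality holds because the marginal contribution of an edge depends only on its predecessors in its own component of $\Gamma$. In a connected graph the marginal contributions add up to $g(n)$ in every order. This gives Gain-Loss, and it also gives the value of the hub, which lies on every edge of the star. Finally, take $e\ne f$ and define $A$ as in Lemma 2. The marginal contribution of $e$ in $\Gamma$, minus that in $\Gamma-f$, is zero if $e$ precedes $f$, and otherwise equals
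$$
w^v(A\cup\{e,f\})-w^v(A\cup\{e\})-w^v(A\cup\{f\})+w^v(A).
$$
This expression is symmetric in $e$ and $f$. Exchanging the two edges therefore proves Lemma 2 with $\frac12\phi_e$ in place of $p_e$, and (2) follows by the same double sum.
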